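# Accelerated Stochastic Subgradient Method under Local Growth Condition: A Proof without Concentration Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Lin and Yang proved that, under a local growth condition with rate $\theta\in(0,1]$, a stochastic subgradient method restarted in shrinking balls finds a $2\epsilon$-optimal solution with probability $1-\delta$ in $\widetilde O(\log(1/\delta)/\epsilon^{2(1-\theta)})$ iterations. We give a short, self-contained proof of this theorem for the same algorithm and the same parameters. It uses no regret bound, no martingale concentration inequality and no projection onto a sublevel set. The main step is to add a constant to the squared distance from a minimizer. The usual one-step bound in expectation then becomes multiplicative, and Markov's inequality gives the logarithmic dependence on $1/\delta$. The proof also strengthens the theorem: the accuracy is $\epsilon$, and the stochastic subgradients need only a bounded second moment.

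## 1 Introduction

This paper concerns the stochastic convex program
$$
\min_{w\in\mathcal K}F(w):=\mathrm E_\xi[f(w;\xi)],\tag{1}
$$
where $\mathcal K\subseteq\mathbb R^d$ is closed and convex and each $f(\cdot;\xi)$ is convex. We write $F_*$ for the optimal value and $\mathcal K_*\ne\emptyset$ for the optimal set.

In general, the stochastic subgradient method needs order $1/\epsilon^2$ iterations to solve (1) to accuracy $\epsilon$. Xu, Lin and Yang (2016) improved this to $\widetilde O(1/\epsilon^{2(1-\theta)})$, with high probability, under the local growth condition (LGC)
$$
\operatorname{dist}(w,\mathcal K_*)\le c\,(F(w)-F_*)^\theta\quad\text{for all }w\in\mathcal K\text{ with }F(w)-F_*\le\epsilon.\tag{2}
$$
Their main theorem analyzes the constrained accelerated stochastic subgradient method (ASSG-c). This method works in stages, confines each stage to a ball, and halves the radius and the step size between stages.

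Their proof is an induction that rests on two lemmas from earlier work. One controls the projection of a point onto the $\epsilon$-sublevel set, and is proved with Lagrange multipliers and normal cones. The other controls one stage. It sums a pathwise regret inequality, separates the noise from the mean, bounds the noise increments, and applies Azuma's inequality.

Both lemmas can be avoided. The key observation is that a bound in expectation for one step already contains a tail bound. Suppose a potential $U$ stays in $[m,M]$ with $m>0$, and its next value satisfies $\mathrm E\,U'\le U+b-a$ with $a,b\ge0$. Then
$$
\mathrm E\,U'\le U\,(1+b/m-a/M)\le U\,e^{\,b/m-a/M}.
$$
Iterating this inequality bounds an exponential moment of the sum of the $a$'s. On a ball, the squared distance from a minimizer plus a constant is such a potential, and $a$ is a multiple of the objective gap.

The paper is organized as follows.

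- In Section 3, we show with the triangle inequality that the LGC controls the distance to $\mathcal K_*$ at every level above $\epsilon$.
- In Section 4, we analyze one stage by the observation above and deduce the main theorem. Lemma 1, Lemma 2 and the proof of Theorem 3 form the whole argument.
- In Section 5, we note that the same argument applies when $c$ and $\theta$ are unknown. Appendix A treats the regularized variant of the method. Neither is needed for the main theorem.

## 2 Related Work

The closest work is Xu et al. (2016), to whom the algorithm and the theorem are due. We keep their outer structure, an induction over stages with a union bound. That structure was used earlier under strong convexity, uniform convexity and global growth (Hazan and Kale, 2011; Juditsky and Nesterov, 2014; Ramdas and Singh, 2013). Their sublevel-set lemma comes from Yang and Lin (2018, Lemmas 1 and 4), and their one-stage lemma follows Hazan and Kale (2011).

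The convexity fact that we use instead of the sublevel-set lemma is not new. Extending a local error bound by convexity is standard; see, for example, Bolte et al. (2017). Our Lemma 1 is essentially a monotonicity lemma from the appendix of Xu et al., who use it only for the case of unknown $\theta$. Applying it in the main proof makes the sublevel-set lemma unnecessary.

The later analyses of unclipped subgradient steps that we know obtain $\log(1/\delta)$ from an exponential moment of the noise. The survey of Avetisyan et al. (2026) combines a regret bound with the conditional Hoeffding inequality and then restarts. Law et al. (2022), Liu et al. (2023) and van Parys (2026) work directly with moment generating functions under light-tailed noise. For sharp convex functions, Davis et al. (2019, Theorem 3.2) give a short proof from a bound in expectation and Markov's inequality, but its complexity grows like $1/\delta^2$. They reach $\log(1/\delta)$ under second moments with a different algorithm, which runs ensembles inside a proximal point method. Our proof uses the same tools as their short one and gives $\log(1/\delta)$ for ASSG-c itself.

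The one-step inequality from which we start is classical (see Nemirovski et al., 2009). Our way of iterating it comes from probability theory. Donsker and Varadhan (1975) bound exponential moments of occupation times using test functions that lie between two positive constants. The principle that uniform first-moment bounds on a nonnegative additive functional imply exponential moments goes back to Khas'minskii (1959). We are not aware of an earlier application of this device to the stochastic subgradient method.

Finally, high-probability bounds under second moments are commonly obtained by clipping the subgradients (e.g., Parletta et al., 2022). Without clipping, there are lower bounds that are polynomial in $1/\delta$ (Sadiev et al., 2023; Fatkhullin et al., 2025, Theorem 3.3). Those constructions use unbounded domains with no projection, so they do not apply to iterates confined to a ball.

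## 3 Preliminaries

Norms are Euclidean. We write $\mathcal B(w,D)$ for the closed ball with center $w$ and radius $D$, and $\Pi_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$. The symbol $\partial f(w;\xi)$ denotes a measurable choice of subgradient. Every iteration draws a fresh independent copy of $\xi$.

**Assumption 1.** We are given $w_0\in\mathcal K$ and constants $\epsilon_0,G>0$ such that

1. $F(w_0)-F_*\le\epsilon_0$;
2. $\mathrm E_\xi\|\partial f(w;\xi)\|^2\le G^2$ for all $w\in\mathcal K$.

**Remark:** Xu et al. assume the stronger bound $\|\partial f(w;\xi)\|\le G$. Taking expectations in the subgradient inequality gives
$$
F(w)-F(z)\le \mathrm E_\xi[\partial f(w;\xi)]^\top(w-z)\qquad(w,z\in\mathcal K).\tag{3}
$$
Hence $F$ is $G$-Lipschitz on $\mathcal K$, and $\mathcal K_*$ is closed.

### 3.1 Local Growth above the Target Level

Fix a target $\epsilon\in(0,\epsilon_0)$. For larger $\epsilon$, the point $w_0$ is already $\epsilon$-optimal.

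**Assumption 2.** The LGC (2) holds for some $c>0$ and $\theta\in(0,1]$.

**Lemma 1.** *Suppose Assumption 2 holds and $s\ge\epsilon$. If $w\in\mathcal K$ and $F(w)-F_*\le s$, then $\operatorname{dist}(w,\mathcal K_*)\le cs/\epsilon^{1-\theta}$.*

**Proof.** Let $z$ be the point of $\mathcal K_*$ nearest to $w$, let $r=\|w-z\|$, and put $v=z+\frac\epsilon s(w-z)$. Convexity gives $F(v)-F_*\le\epsilon$, so (2) applies to $v$. Therefore
$$
r\le\|w-v\|+\operatorname{dist}(v,\mathcal K_*)\le\Big(1-\frac\epsilon s\Big)r+c\epsilon^\theta,
$$
which rearranges to the claim. ∎

## 4 Accelerated Stochastic Subgradient Method under LGC

We begin with a single stage. Given $x_1\in\mathcal K$ and $D,\eta>0$, let $\mathcal C=\mathcal K\cap\mathcal B(x_1,D)$ and
$$
x_{\tau+1}=\Pi_{\mathcal C}\big[x_\tau-\eta\,\partial f(x_\tau;\xi_\tau)\big],\qquad \widehat x_t=\frac1t\sum_{\tau=1}^t x_\tau.\tag{4}
$$

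**Lemma 2.** *Suppose Assumption 1 holds. For any $t\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
F(\widehat x_t)-\min_{\mathcal C}F\le\frac{2\eta G^2}{3}+\frac{8D^2}{\eta t}\Big(\frac1{12}+\log\frac1\delta\Big).
$$

**Proof.** Let $z$ minimize $F$ over the compact set $\mathcal C$, and define
$$
\Delta_\tau=F(x_\tau)-F(z),\qquad U_\tau=12+\frac{\|x_\tau-z\|^2}{D^2},\qquad Y_\tau=\frac{2\eta\Delta_\tau}{16D^2}-\frac{\eta^2G^2}{12D^2}.
$$
Then $\Delta_\tau\ge0$, $12\le U_\tau\le16$ and $U_1\le13$. Write $\mathrm E_\tau$ for expectation given $\xi_1,\dots,\xi_{\tau-1}$.

Projection onto $\mathcal C$ does not increase the distance to $z$. Expanding $\|x_\tau-z-\eta\,\partial f(x_\tau;\xi_\tau)\|^2$ and using (3), we get
$$
\mathrm E_\tau U_{\tau+1}\;\le\; U_\tau-\frac{2\eta\Delta_\tau}{D^2}+\frac{\eta^2G^2}{D^2}\;\le\; U_\tau(1-Y_\tau)\;\le\; U_\tau e^{-Y_\tau}.\tag{5}
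$$
The middle inequality uses $\Delta_\tau\ge0$ and $U_\tau/16\le1\le U_\tau/12$.

Since $Y_1,\dots,Y_\tau$ are determined by $\xi_1,\dots,\xi_{\tau-1}$, repeated use of (5) gives
$$
12\,\mathrm E\,e^{Y_1+\dots+Y_t}\le\mathrm E\big[U_{t+1}e^{Y_1+\dots+Y_t}\big]\le\mathrm E\big[U_te^{Y_1+\dots+Y_{t-1}}\big]\le\dots\le U_1\le13.
$$
By Markov's inequality and $\frac{13}{12}\le e^{1/12}$, with probability at least $1-\delta$,
$$
\frac{\eta}{8D^2}\sum_{\tau=1}^t\Big(\Delta_\tau-\frac{2\eta G^2}{3}\Big)=\sum_{\tau=1}^tY_\tau\le\frac1{12}+\log\frac1\delta.
$$
Finally, $F(\widehat x_t)-F(z)\le\frac1t\sum_{\tau=1}^t\Delta_\tau$ by convexity. ∎

**Remark:** Only objective gaps are exponentiated, and each gap is known before the next sample is drawn. The stochastic subgradient enters only the first inequality of (5), which is why two moments suffice. The offset $12$ is chosen to fit the parameters of Xu et al.

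### 4.1 The Constrained Variant (ASSG-c)

> **Algorithm 1** ASSG-c$(w_0,K,t,D_1,\epsilon_0)$ (Xu et al., 2016)
>
> 1. Set $\eta_1=\epsilon_0/(3G^2)$.
> 2. For $k=1,\dots,K$:
>    - run $t-1$ steps of (4) with $x_1=w_{k-1}$, $D=D_k$ and $\eta=\eta_k$;
>    - set $w_k=\widehat x_t$, $\eta_{k+1}=\eta_k/2$ and $D_{k+1}=D_k/2$.
> 3. Return $w_K$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $\delta\in(0,1)$. Run ASSG-c with*
$$
K=\Big\lceil\log_2\frac{\epsilon_0}{\epsilon}\Big\rceil,\qquad D_1\ge\frac{c\epsilon_0}{\epsilon^{1-\theta}},\qquad t\ge\max\Big\{9,\;432\log\frac K\delta\Big\}\frac{G^2D_1^2}{\epsilon_0^2}.
$$
*Then $F(w_K)-F_*\le\epsilon$ with probability at least $1-\delta$. If $t$ is the least such integer and $D_1=O(c\epsilon_0/\epsilon^{1-\theta})$, the number of iterations is*
$$
K(t-1)=O\Big(\frac{c^2G^2}{\epsilon^{2(1-\theta)}}\Big\lceil\log_2\frac{\epsilon_0}{\epsilon}\Big\rceil\max\Big\{1,\log\frac K\delta\Big\}\Big).
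$$

**Remark:** The theorem in Section 4.1 of Xu et al. has the same $K$ and $D_1$, the constant $1728$ in place of $432$, and the conclusion $F(w_K)-F_*\le2\epsilon$. Their $t$ is admissible here, so Theorem 3 contains their result with the same iteration count. Their $t$ also contains $\log(K/\delta)$, which their $O(\cdot)$ abbreviates to $\log(1/\delta)$.

**Proof.** Put $\epsilon_k=\epsilon_0/2^k$, $\kappa=GD_1/\epsilon_0$ and $\mathcal C_k=\mathcal K\cap\mathcal B(w_{k-1},D_k)$. Then $\eta_kG^2=\frac23\epsilon_k$ and $D_k^2/\eta_k=6\kappa^2\epsilon_k$. Apply Lemma 2 to stage $k$, conditionally on $w_{k-1}$ and with failure probability $\delta/K$. Its bound equals
$$
\Big(\frac49+\frac{4\kappa^2}{t}+\frac{48\kappa^2\log(K/\delta)}{t}\Big)\epsilon_k\le\Big(\frac49+\frac49+\frac19\Big)\epsilon_k=\epsilon_k.
$$
By a union bound, with probability at least $1-\delta$,
$$
F(w_k)\le\min_{\mathcal C_k}F+\epsilon_k\qquad\text{for }k=1,\dots,K.\tag{6}
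$$

On this event, we show by induction that $F(w_k)-F_*\le\epsilon_k$. The case $k=0$ is Assumption 1. Suppose the claim holds for $k-1$, where $k\le K$. Since $\epsilon_{k-1}\ge\epsilon$, Lemma 1 gives
$$
\operatorname{dist}(w_{k-1},\mathcal K_*)\le c\epsilon_{k-1}/\epsilon^{1-\theta}\le D_k.
$$
So $\mathcal C_k$ contains an optimal solution, and (6) is the claim for $k$. Since $\epsilon_K\le\epsilon$, the theorem follows. ∎

## 5 ASSG with Unknown $c$ and $\theta$

The event (6) does not involve the LGC, so the radius can be chosen from the iteration budget alone. This way of adapting is due to Juditsky and Nesterov (2014), and Liu et al. (2018) used it under error bound conditions.

**Corollary 4.** *Suppose Assumption 1 holds. Given integers $K,t\ge1$ and $\delta\in(0,1)$, put $L=\max\{9,432\log(K/\delta)\}$ and run ASSG-c with $D_1=(\epsilon_0/G)\sqrt{t/L}$. With probability at least $1-\delta$, we have $F(w_K)-F_*\le2\epsilon$ for every $\epsilon\in[2^{-K}\epsilon_0,\epsilon_0)$ at which (2) holds with constants satisfying $t\ge Lc^2G^2/\epsilon^{2(1-\theta)}$.*

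**Proof.** Since $t=L\kappa^2$, the event (6) has probability at least $1-\delta$. Take any such $\epsilon$. Then $D_1\ge c\epsilon_0/\epsilon^{1-\theta}$ and $m=\lceil\log_2(\epsilon_0/\epsilon)\rceil\le K$, so the induction above gives $F(w_m)-F_*\le\epsilon_m\le\epsilon$. For $k>m$, (6) gives $F(w_k)\le F(w_{k-1})+\epsilon_k$, because $w_{k-1}\in\mathcal C_k$. These increases sum to at most $\epsilon_m$. ∎

## 6 Conclusion

The high-probability guarantee for ASSG-c follows from convexity, the one-step bound in expectation, the inequality $1-y\le e^{-y}$ and Markov's inequality. The ball plays two roles in the argument: it contains an exact minimizer, and it keeps the potential between two positive constants. Since the noise is never exponentiated, the guarantee holds under a second-moment assumption with no change to the algorithm.

## Appendix A. The Regularized Variant (ASSG-r)

Xu et al. also analyze a variant without balls. Its stage $k$ sets $x_1=w_{k-1}$ and $\beta=\beta_1/2^{k-1}$, iterates
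$$
x_{\tau+1}=\Pi_{\mathcal K}\Big[x_\tau-\frac{2\beta}{\tau}h_\tau\Big],\qquad h_\tau=\partial f(x_\tau;\xi_\tau)+\frac{x_\tau-x_1}{\beta},
$$
and returns $w_k=\widehat x_t$.

Lemma 2 does not apply to this update, but Lemma 1 still replaces the sublevel-set lemma. For the noise we follow the standard argument for strongly convex problems (e.g., Avetisyan et al., 2026, Theorem 4). It uses Hoeffding's lemma (Hoeffding, 1963): if $|X|\le b$, then $\mathrm E\,e^{-\lambda X}\le e^{-\lambda\mathrm EX+\lambda^2b^2/2}$ for all real $\lambda$.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold and $\|\partial f(w;\xi)\|\le G$. Let $\delta\in(0,1)$, $K=\lceil\log_2(\epsilon_0/\epsilon)\rceil$, $\beta_1\ge2c^2\epsilon_0/\epsilon^{2(1-\theta)}$ and*
$$
t\ge\frac{\beta_1G^2}{\epsilon_0}\Big(36(1+\log t)+8\log\frac K\delta\Big).
$$
*Then ASSG-r satisfies $F(w_K)-F_*\le\epsilon$ with probability at least $1-\delta$.*

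**Remark:** The value of $t$ in Section 4.2 of Xu et al. satisfies this condition.

**Proof.** Put $\epsilon_k=\epsilon_0/2^k$. Fix $k\le K$ and condition on a value of $w_{k-1}$ with $F(w_{k-1})-F_*\le\epsilon_{k-1}$. Let $z\in\mathcal K_*$ be nearest to $x_1$, and put
$$
r_\tau=\|x_\tau-z\|,\qquad X_\tau=\partial f(x_\tau;\xi_\tau)^\top(x_\tau-z).
$$
Lemma 1 gives $r_1^2/(2\beta)\le\epsilon_k/2$.

The update satisfies $\|x_{\tau+1}-x_1\|\le|1-2/\tau|\,\|x_\tau-x_1\|+2\beta G/\tau$. By induction $\|x_\tau-x_1\|\le2\beta G$, so $\|h_\tau\|\le3G$. Expanding $r_{\tau+1}^2\le\|x_\tau-z-2\beta h_\tau/\tau\|^2$ and using $2(x_\tau-x_1)^\top(x_\tau-z)\ge r_\tau^2-r_1^2$, we obtain
$$
Z_\tau:=X_\tau+\frac{r_\tau^2}{4\beta}\le\frac{(\tau-1)r_\tau^2-\tau r_{\tau+1}^2}{4\beta}+\frac{r_1^2}{2\beta}+\frac{9\beta G^2}{\tau}.
$$
Hence $\sum_{\tau\le t}Z_\tau\le t\epsilon_k/2+9\beta G^2(1+\log t)$.

Next, $|X_\tau|\le Gr_\tau$, and $\mathrm E_\tau X_\tau\ge F(x_\tau)-F_*$ by (3). With $\lambda=1/(2\beta G^2)$, Hoeffding's lemma gives $\mathrm E_\tau e^{\lambda(F(x_\tau)-F_*-Z_\tau)}\le1$. Iterate this bound and apply Markov's inequality and convexity. With probability at least $1-\delta/K$,
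$$
F(w_k)-F_*\le\frac{\epsilon_k}{2}+\frac{\beta G^2\big(9(1+\log t)+2\log(K/\delta)\big)}{t}\le\epsilon_k,
$$
where the last step uses $\beta=2\beta_1\epsilon_k/\epsilon_0$. A union bound over the first stage at which this fails completes the proof. ∎
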